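# From Local Monge Defects to Exact Transport: Almost-Linear Time and Optimal Regret Beyond Cone Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The northwest-corner rule solves transport problems with Monge costs, but one violated inequality can make it suboptimal. We show that the complexity of exact transport is governed by the number of violations. If an $m\times n$ integer cost matrix violates the adjacent Monge inequalities at $s$ known positions, an optimal plan for arbitrary marginals can be computed deterministically in time $(m+n+s)^{1+o(1)}$, up to factors polynomial in the bit length. The bound persists when $s$ counts only the boundary of the violated region. For many small violations, time $(m+n+T)^{1+o(1)}$ divides the northwest-corner regret certificate of Luo and Yang by $T$. Lower bounds on cost evaluations match the dependence on both $s$ and $T$. It follows that unrestricted exact transport between supports of width $w$ under an acute cone takes time $(w(m+n))^{1+o(1)}$, in any dimension, given cost and comparison oracles. Finally, two source chains and three target chains in $\mathbb R^{11}$ already encode every minimum-cost flow problem. This rules out an analogue of the northwest-corner formula at finite width unless $\mathrm{NC}=\mathrm P$.

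## 1 Introduction

Optimal transport (OT) between measures with $m$ and $n$ atoms is a linear program with $mn$ variables. Minimum-cost flow algorithms solve it in time $(mn)^{1+o(1)}$ for polynomially bounded data [4], [5]. A substantially faster exact method must leave most of the cost matrix unread, and it needs a structural reason to do so.

The classical reason is the Monge property. Define the adjacent margins
$$\gamma_{ij}(C)=C_{i,j+1}+C_{i+1,j}-C_{ij}-C_{i+1,j+1}.\tag{1}$$
If they are all nonnegative, the northwest-corner plan is optimal for all marginals [2], [3]. A negative margin is called a *defect*.

Luo and Yang [1] showed how this property arises in high dimension. Under a squared Mahalanobis cost, two chains of an acute cone always generate a Monge matrix. When defects are present, they bound the regret of the northwest-corner plan by a weighted sum of the defects. For supports made of several chains, they obtain Monge blocks and leave the unrestricted transport problem outside their scope.

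Their results measure what is lost by ignoring defects. We ask what it costs to take them into account:

> *How much computation does exact transport require when the Monge structure fails locally?*

The answer is, almost exactly, one unit of work per defect. The defects may be large, they may lie anywhere, and the optimal plan need not resemble the monotone one. Moreover, a region filled with defects is charged only for its boundary.

The proof rests on an approximation theorem. A nonnegative matrix whose margins change sign rarely is within a factor of two of the distance matrix of a sparse directed network. Subtracting dual potentials does not change any margin, so this approximation applies to every nonnegative reduced cost matrix. Each flow computation on such a network halves the remaining dual gap:
$$\boxed{\text{few sign changes}\ \Longrightarrow\ \text{sparse networks for all reduced costs}\ \Longrightarrow\ \text{exact OT}.}$$

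### 1.1 Contributions

Write $N=m+n$. In this summary we suppress factors polynomial in the bit length.

1. **Defects determine the cost of exact transport.** Given $s$ cells that separate the positive margins from the negative ones, we compute optimal primal and dual solutions in time $(N+s)^{1+o(1)}$ (Theorem 1). For every prescribed set of $s$ possible defects, a deterministic algorithm needs more than $s/2$ cost evaluations (Theorem 6).

2. **Regret decreases inversely with work.** For given defect budgets, the worst-case regret $\mathcal B$ of the northwest-corner plan was determined in [1]. We attain regret $\mathcal B/T$ in time $(N+T)^{1+o(1)}$ (Theorem 3). Almost-linear time thus gains a factor $N$. The rate $1/T$ is optimal (Theorem 6).

3. **Finite-width transport is equivalent to sparse flow.** Exact OT at width $w$ takes time $(wN)^{1+o(1)}$, including the search for the chains (Theorem 4). A similar bound holds on polynomial curves, without any cone (Corollary 2). Conversely, widths two and three suffice to encode minimum-cost flow with logarithmic overhead (Theorem 5).

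**Scope and boundaries.** Theorem 1 is given the separating cells, and this information is necessary (Remark 2). Theorem 4 and Corollary 2 compute those cells from the geometry. The algorithms are weakly polynomial and use an almost-linear flow solver as a black box. We make no claim about practical speed.

## 2 Related Work

### 2.1 Exact Transport with Ordered Costs

Near-linear algorithms are known for several special structures close to a single Monge matrix, notably points on a line or a circle [10], [11]. Monge searching [8] also accelerates scaling algorithms for matching [7], as in [9]. The scaling algorithm of [7] takes about $\sqrt N$ phases per scale, even for unit masses. We know of no earlier almost-linear exact algorithm for three chains on each side, or for a matrix with $N$ arbitrarily placed defects.

### 2.2 Defects and Approximation of Monge Matrices

The number of violated adjacent inequalities has already been used as a parameter by Chen [12], for min-plus products and dynamic programming. Core-sparse algorithms [14] use a different parameter, the number of nonzero margins. Our matrices may have no zero margin at all.

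The closest antecedent of our approximation theorem is due to Gorbachev [13]. He approximates a nonnegative Monge matrix, entrywise within $1+\varepsilon$, by a Monge matrix with nearly linearly many nonzero margins. Our construction allows margins of both signs. Treating Monge blocks separately would not give our bound. If $N$ defects in a square matrix are spread so that each defect-free rectangle has area $O(N)$, every cover by Monge rectangles has total side length $\Omega(N^{3/2})$.

### 2.3 Sources of the Techniques

Our tree of row minima is a discrete kinetic tournament [15], related to the envelope trees of [16]. Its versions are shared by path copying [17]. Improving an approximate solution through reduced costs is a standard principle of scaling and boosting [7], [18], [19]. The merging scheme for chain covers follows poset sorting [23]. Theorem 5 adapts the idea that subdividing the edges of any graph permits a layout on a bounded number of tracks [20].

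## 3 Problem Setup and Structural Notions

### 3.1 Discrete Transport and the Cost Model

Let $m,n\ge2$. The marginals $a\in\mathbb Q^m$ and $b\in\mathbb Q^n$ are positive probability vectors with common denominator $S\le U$. The cost matrix $C$ has integer entries with $|C_{ij}|\le U$. With $\Pi(a,b)$ the set of couplings, put
$$\mathrm{OT}(C)=\min_{\pi\in\Pi(a,b)}\langle C,\pi\rangle .$$
The *regret* of $\pi$ is $\langle C,\pi\rangle-\mathrm{OT}(C)$.

An algorithm reads $C$ by evaluating single entries, each at unit cost. It returns a plan as a list of nonzero entries. We write
$$L=\log(2NU),\qquad H=\lceil\log_2N\rceil,\qquad \widetilde O(x)=xL^{O(1)},\qquad \widehat O(x)=x^{1+o(1)}L^{O(1)}.$$

### 3.2 Sign Separators

A *cell* is a pair $(i,j)$ with $1\le i<m$ and $1\le j<n$. A *rectangle* of cells is a product of two intervals.

**Definition 1 (Sign separator).** A set $F$ of cells is a *sign separator* for $C$ if it meets every rectangle that contains both a positive and a negative margin.

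Any set containing all defects is a sign separator. So is the set of defects that have a horizontal or vertical neighbor with nonnegative margin. To see this, walk inside the rectangle from a negative cell to a positive one.

Adding potentials $u_i+v_j$ to $C$ preserves all margins, and hence all sign separators.

### 3.3 Cone Orders and Width

A closed convex pointed cone $K\subset\mathbb R^D$ orders points by $x\preceq y$ if $y-x\in K$. For $M\succeq0$, the cone is *$M$-acute* if $u^\top Mv\ge0$ for all $u,v\in K$. For $C_{ij}=(x_i-y_j)^\top M(x_i-y_j)$, expansion gives
$$\gamma_{ij}(C)=2\,\Delta x_i^\top M\Delta y_j,\qquad \Delta x_i=x_{i+1}-x_i,\quad \Delta y_j=y_{j+1}-y_j.\tag{2}$$
Thus two chains of an $M$-acute cone generate a Monge matrix [1]. The *width* of a finite ordered set is the size of its largest antichain. By Dilworth's theorem, it is also the least number of chains covering the set.

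## 4 Sign Structure and Exact Transport

### 4.1 A Telescoping Identity

Arrange the columns of a matrix $R$ in a balanced binary tree of depth at most $H$. Each node is an interval $J$ of columns. An internal node has a left child $J_0$ and a right child $J_1$. Put
$$\mu_J(i)=\min_{j\in J}R_{ij},\qquad g_J(i)=\mu_{J_1}(i)-\mu_{J_0}(i).$$
Passing from $J$ to $J_0$ raises the minimum by $[-g_J(i)]_+$. Passing to $J_1$ raises it by $[g_J(i)]_+$. Summing along the path to the leaf $j$ gives
$$R_{ij}=\mu_{\rm root}(i)+\sum_{J:\,j\in J_0}[-g_J(i)]_+ +\sum_{J:\,j\in J_1}[g_J(i)]_+ .\tag{3}$$

If $R\ge0$, every term in (3) is nonnegative. We can therefore round the terms separately and still control the relative error. In addition, $g_J$ is monotone in $i$ until a separator cell appears within the columns of $J$ (Lemma 1 in Appendix A).

### 4.2 The Exact Transport Theorem

**Theorem 1 (Exact transport with defects).** *Given a sign separator $F$ for $C$, a deterministic algorithm computes an optimal plan and optimal dual potentials in time*
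$$\widehat O(N+|F|).$$
*It evaluates $O((N+|F|)L^4)$ entries of $C$ and solves $O(L)$ minimum-cost flow problems, each with $O((N+|F|)L^3)$ arcs. The entries of the plan are multiples of $1/S$.*

The theorem covers two families usually treated separately. A Monge matrix has $F=\varnothing$. A sparse transportation problem with $e$ edges, with one large cost on all missing edges, has at most $4e$ nonzero margins. The theorem also covers sums of these two kinds of matrices.

### 4.3 Sparse Networks for Reduced Costs

**Theorem 2 (Network approximation).** *Let $R$ be a nonnegative integer matrix with entries at most $(NU)^{O(1)}$ and a given sign separator $F$. There is an acyclic network with $O((N+|F|)L^3)$ arcs and nonnegative integer arc costs, with a source for each row and a sink for each column, that has the following property. Exactly one path joins source $i$ to sink $j$. It has at most $H+1$ arcs, and its length $\widetilde R_{ij}$ satisfies*
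$$\tfrac12R_{ij}\le\widetilde R_{ij}\le R_{ij}.\tag{4}$$
*The network can be built deterministically with $O((N+|F|)L^3)$ evaluations, in time $\widetilde O(N+|F|)$.*

*Proof sketch for Theorems 1 and 2.* Round each $g_J(i)$ toward zero to a signed power of two. Each row then defines a weighted copy of the column tree. By monotonicity the weights change rarely, so the copies can share almost all their vertices.

By (4), optimal potentials for $\widetilde R$ are feasible for $R$ and have dual value at least $\mathrm{OT}(R)/2$. Subtract them and repeat. Integrality ends the process after $O(L)$ rounds. Appendices A and B contain the full proofs.

## 5 Dense Defects and Approximate Transport

### 5.1 The Trade-Off Between Regret and Work

Noise can create many small defects, and then their total size matters more than their number. Let $A_i=\sum_{r\le i}a_r$ and $B_j=\sum_{r\le j}b_r$. The Fréchet width of a cell is
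$$\omega_{ij}=\min(A_i,B_j)-[A_i+B_j-1]_+=\min\{A_i,\,1-A_i,\,B_j,\,1-B_j\}.\tag{5}$$
For budgets $d_{ij}\ge0$, put
$$\mathcal B=\sum_{i,j}\omega_{ij}d_{ij}.$$
By [1, Theorem 5], $\mathcal B$ is the worst-case regret of the northwest-corner plan over all matrices with $\gamma_{ij}\ge-d_{ij}$. An algorithm that reads a few entries can do much better.

**Theorem 3 (Regret against work).** *Let $d_{ij}\in\{0,\dots,U\}$, and suppose the sum of $d$ over any rectangle can be evaluated. Suppose $\gamma_{ij}(C)\ge-d_{ij}$ outside a given set $F$. For every integer $1\le T\le mn$, a deterministic algorithm returns a plan $\pi$ with*
$$\langle C,\pi\rangle-\mathrm{OT}(C)\le\frac{\mathcal B}{T}.$$
*It uses $\widetilde O(N+|F|+T)$ cost evaluations and rectangle sums, and takes time $\widehat O(N+|F|+T)$.*

*Proof sketch.* We add a nonnegative matrix to $C$ that concentrates the budgeted defects on $\widetilde O(T)$ cells. The correction raises the cost of any plan by at most $\mathcal B/T$. Theorem 1 then solves the corrected problem exactly. See Appendix C.

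### 5.2 Supports Near a Cone Chain

Let $M\succ0$ and let $K$ be $M$-acute. Suppose we are given bounds $\eta_i\ge\mathrm{dist}_M(\Delta x_i,K)$ and $r_i\ge\|\Delta x_i\|_M$, and corresponding bounds $\eta'_j,r'_j$ for the target. Take these bounds to be rational with a common denominator, all of $O(L)$ bits. Put
$$d_{ij}=2(\eta_ir'_j+r_i\eta'_j+\eta_i\eta'_j),\qquad \mathcal B_{\rm geom}=\sum_{i,j}\omega_{ij}d_{ij}.$$

**Corollary 1.** *A plan with regret at most $\mathcal B_{\rm geom}/N$ can be computed in time $\widehat O(N)$.*

*Proof.* Theorem 6 of [1] states that $\gamma_{ij}\ge-d_{ij}$. The budget is a sum of three product matrices, so one-dimensional prefix sums give all its rectangle sums. Clear denominators and apply Theorem 3 with $T=N$. ∎

**Remark 1 (Real costs).** Suppose a real matrix has all its defects in $F$. Rounding $C/\varepsilon$ to the nearest integers changes each margin by at most $2$. Theorem 3 with $d\equiv2$ and $T=1$ then gives regret at most $\varepsilon(mn+1)$ for $C$. The time is $\widehat O(N+|F|)$, with polylogarithmic dependence on $1/\varepsilon$.

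## 6 Finite Width and Structured Extensions

### 6.1 Unrestricted Transport at Finite Width

**Theorem 4 (Finite-width transport).** *Let the source and target supports be partially ordered sets of width at most $w$. Suppose each source chain and each target chain generate a Monge cost matrix. Then exact OT can be computed deterministically in time $\widehat O(wN)$, with $\widetilde O(wN)$ order comparisons and cost evaluations. Neither $w$ nor a chain cover needs to be supplied.*

The hypothesis holds for squared Mahalanobis costs under any $M$-acute cone. The dimension enters only through the price of one comparison or evaluation. The minimum is over all couplings, whereas the decomposition in [1] restricts to plans that preserve the mixture components. The proof is in Appendix D.

### 6.2 Curves Without a Cone

On a curved support, a constant fraction of all margins can be negative. The boundary of the negative region can nevertheless be short.

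**Corollary 2 (Polynomial curves).** *Let each support lie on at most $w$ polynomial curves $\mathbb R\to\mathbb R^D$ of degree at most $k$, where $k\ge1$. Suppose the curves, the parameters of the points, and $M$ are given by rationals of at most $\lambda$ bits. For the squared Mahalanobis cost, a sign separator of size $O(wkN)$ can be found in time $wN\,\mathrm{poly}(k,D,\lambda,\log N)$. With costs scaled to integers as in Section 3.1, exact OT then takes time $\widehat O(wkN)$.*

This is also proved in Appendix D.

### 6.3 Why a Flow Solver Is Needed

At width one, prefix sums give the optimal plan. One might hope for a longer formula at each fixed width. The next theorem shows the obstruction.

**Theorem 5 (Five chains are universal).** *Every feasible minimum-cost flow problem with $e\ge2$ arcs and integer data bounded by $U$ reduces to squared Euclidean OT on $O(e\log e)$ points of $\mathbb Z^{11}$. Under the orthant order, the source is a union of two chains and the target a union of three. The coordinates and the denominator of the marginals are at most $(eU)^{O(1)}$. The reduction takes time $e\,\mathrm{polylog}(eU)$ and can also be performed in $\mathrm{NC}$.*

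*Proof sketch.* Each edge becomes an alternating path through the stages of a radix sort. Between any two of the five chains, these paths do not cross. Monotone coordinates can therefore make all other pairs expensive. See Appendix E.

By Theorems 1 and 5, transport between $w$ given chains on each side, for any fixed $w\ge3$, has the same complexity as sparse minimum-cost flow up to polylogarithmic factors. Maximum flow with binary capacities is P-complete [22]. So computing the transport cost at widths two and three, with data in binary, is P-hard. Unless $\mathrm{NC}=\mathrm P$, it has no formula that can be evaluated in $\mathrm{NC}$, as the northwest-corner formula can.

## 7 Limits on Cost Evaluations

**Theorem 6 (Optimality).**

*(i) Fix any nonempty set $F$ of cells and any positive marginals. Suppose a deterministic algorithm returns an optimal plan for every integer matrix with $|C_{ij}|\le|F|^2$ whose margins vanish outside $F$. Then it evaluates more than $|F|/2$ entries on some such matrix.*

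*(ii) Let $T\ge4$ and $\lceil2\sqrt T\rceil\le\min(m,n)$. There are marginals and budgets $d$, with $\mathcal B>0$, such that every deterministic algorithm making at most $T$ evaluations has regret at least $\mathcal B/(8T)$ on some matrix with $\gamma\ge-d$.*

The proof is in Appendix F. Part (i) holds for every placement of the defects. It also shows that the factor $w$ is necessary for algorithms that see only a block-Monge matrix and its blocks. Indeed, an arbitrary $w\times n$ matrix consists of $w$ one-row Monge blocks.

**Remark 2 (Locations are necessary).** Take $m=n$ and uniform marginals, and run an algorithm on the zero matrix. Its plan has at most $n$ entries equal to $1/n$. Lowering any other unread entry to $-1$ makes the plan suboptimal and creates at most two defects. Knowing only the number of defects therefore leaves a deterministic lower bound of $n^2-n$ evaluations.

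When no geometry supplies $F$, one scan of the matrix does. The resulting separator serves all later pairs of marginals.

## 8 Discussion and Limitations

The only source of superpolylogarithmic overhead in our running times is the flow solver. By Theorem 5, removing that overhead at width three would remove it for minimum-cost flow in general. Our reduction depends on the bit length, and we do not know whether $(N+|F|)\,\mathrm{polylog}\,N$ evaluations suffice for exact transport with arbitrary real costs.

Theorem 6 concerns deterministic algorithms. Part (ii) holds for particular budgets, and other budgets may allow faster decay. Theorem 5 leaves open the parallel complexity at widths $(2,2)$ and $(1,w)$. We also do not address how to reorder an unstructured matrix so that it has a small separator.

## 9 Conclusion

Exact transport degrades gradually as the Monge property fails. Its cost is almost linear in the number of points plus the length of the boundary of the defect region. When defects are numerous but small, regret falls in inverse proportion to the work spent. For cone orders, this gives an almost-linear exact algorithm at every fixed width, although five chains already carry the full difficulty of minimum-cost flow.

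## Appendix A. Network Approximation

We use the notation of Section 4.1. For an internal node $J=[l,r]$, cut the rows between $i$ and $i+1$ whenever $F$ contains a cell $(i,j)$ with $l\le j<r$. Call the resulting row intervals the *runs* of $J$. A cell causes a cut in at most $H$ nodes. The total number of runs is therefore at most $n+H|F|$.

**Lemma 1 (Monotone gaps).** *The function $g_J$ is monotone on each run of $J$.*

*Proof.* Let the run be $[i_0,i_1]$. The rectangle $[i_0,i_1-1]\times[l,r-1]$ avoids $F$, so its margins are all nonnegative or all nonpositive.

Suppose they are nonnegative, and fix $i_0\le i<i_1$. The increments $t_j=R_{i+1,j}-R_{ij}$ satisfy $t_j-t_{j+1}=\gamma_{ij}(R)\ge0$ for $l\le j<r$. Let $c$ be the last column of $J_0$. Then $t_j\ge t_c$ on $J_0$ and $t_j\le t_c$ on $J_1$. Hence
$$\mu_{J_0}(i+1)\ge\mu_{J_0}(i)+t_c,\qquad \mu_{J_1}(i+1)\le\mu_{J_1}(i)+t_c .$$
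Thus $g_J(i+1)\le g_J(i)$. If the margins are nonpositive, all these inequalities reverse. ∎

**Proof of Theorem 2.**

*Rounding.* Define $\rho(0)=0$, and $\rho(t)=\mathrm{sign}(t)\,2^{\lfloor\log_2|t|\rfloor}$ for nonzero integers $t$. This function is nondecreasing, preserves signs, and satisfies $|t|/2\le|\rho(t)|\le|t|$.

Put $\widehat g_J=\rho\circ g_J$, and define $\widetilde R$ by replacing $g_J$ with $\widehat g_J$ in (3). All terms are nonnegative, so (4) holds.

On a run, $\widehat g_J$ is monotone and takes $O(L)$ values. It therefore divides the run into $O(L)$ intervals of constancy, which we call *steps*. The number of steps over all nodes is
$$Z=O((n+H|F|)L).$$

*The network.* Call row $i$ a *change point* of $J$ if $i=1$, or if $\widehat g_I(i)\ne\widehat g_I(i-1)$ for some internal node $I\subseteq J$. Create a vertex $(J,i)$ for each change point. For any row $i$, let $J(i)$ denote the vertex $(J,i')$, where $i'$ is the last change point of $J$ with $i'\le i$.

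A leaf has a single vertex, which is the sink of its column. For internal $J$, give $(J,i)$ the two arcs
$$(J,i)\to J_0(i)\ \text{ of cost }[-\widehat g_J(i)]_+,\qquad (J,i)\to J_1(i)\ \text{ of cost }[\widehat g_J(i)]_+ .$$
Finally, give source $i$ one arc to $\mathrm{root}(i)$, of cost $\mu_{\rm root}(i)$. Every arc between tree vertices descends one level, so the network is acyclic.

Suppose $J$ is internal and $J(i)=(J,i')$. No change point of $J$ lies in $(i',i]$, and every change point of a child is a change point of $J$. Consequently
$$\widehat g_J(i')=\widehat g_J(i),\qquad J_0(i')=J_0(i),\qquad J_1(i')=J_1(i).$$
By induction on depth, the part of the network reachable from source $i$ is the column tree carrying the weights of row $i$. Its unique path to sink $j$ has length $\widetilde R_{ij}$.

A change of $\widehat g_I$ creates vertices only at $I$ and its ancestors. There are thus at most $m+2n+HZ$ vertices, each with at most two outgoing arcs. This proves the size bound.

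*Construction.* Compute the steps from the leaves upward. Suppose they are known for all internal nodes below $J$. To evaluate $\mu_{J_0}(i)$, descend from $J_0$, going left at a node $I$ if $\widehat g_I(i)\ge0$ and right otherwise. Since $\rho$ preserves signs, the descent reaches an exact minimizer. One evaluation of $R$ gives its value. The same works for $J_1$, so $\widehat g_J(i)$ costs two evaluations and $O(H^2)$ other operations.

On a run, each level set of $\widehat g_J$ is an interval. Starting from the first row of a step, binary search finds its last row. The direction of monotonicity is not needed.

All steps and root minima are obtained with $O(ZH+m)$ evaluations. Merging the sorted lists of change points up the tree then builds the network in time $\widetilde O(N+|F|)$. ∎

## Appendix B. Exact Transport

We use two deterministic algorithms for graphs with $e$ arcs and integer data bounded by $W\ge2$.

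- An integral minimum-cost flow can be computed in time $e^{1+o(1)}\log^2W$ [5, Theorem 1.1].
- In the absence of negative cycles, single-source distances can be computed in time $e\,\mathrm{polylog}(eW)$, with negative arc costs allowed [6, Theorem 1.1].

**Lemma 2.** *Given the network of Theorem 2, one can compute in time $\widehat O(N+|F|)$ an optimal plan $\pi$ for $\widetilde R$, with entries in $S^{-1}\mathbb Z$. One also obtains integers $u_i,v_j$ of $O(L)$ bits such that $u_i+v_j\le\widetilde R_{ij}$, with equality whenever $\pi_{ij}>0$.*

*Proof.* Assign supplies $Sa_i$, demands $Sb_j$, and capacity $S+1$ to every arc. Compute an integral minimum-cost flow. The network is acyclic, so no arc is saturated.

The residual graph has no negative cycle. Add a vertex joined to all others at cost zero, and let $p$ be the distances from it. On each original arc,
$$p(\text{head})-p(\text{tail})\le\text{cost},$$
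with equality if the arc carries flow. Put $u_i=-p(\text{source }i)$ and $v_j=p(\text{sink }j)$.

Decompose the flow into paths, emptying at least one arc with each path. Paths have at most $H+1$ arcs, so this takes time $\widetilde O(N+|F|)$. Dividing the path flows by $S$ gives $\pi$. Summing the arc inequalities along paths gives the stated inequalities and equalities. Complementary slackness proves optimality. ∎

**Proof of Theorem 1.** Start with $R^0_{ij}=C_{ij}+U$. In round $t=0,1,\dots$, apply Theorem 2 and Lemma 2 to $R^t$, obtaining $\widetilde R^t$, $\pi$, $u$ and $v$. If $\langle\widetilde R^t,\pi\rangle=0$, stop. Otherwise put
$$R^{t+1}_{ij}=R^t_{ij}-u_i-v_j .$$

*Invariants.* We have $R^{t+1}\ge R^t-\widetilde R^t\ge0$. Each $R^t$ differs from $C$ by integer potentials, which we accumulate. Hence $F$ remains a sign separator, and an entry of $R^t$ costs one evaluation of $C$.

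*Number of rounds.* Lemma 2 gives $\sum_ia_iu_i+\sum_jb_jv_j=\mathrm{OT}(\widetilde R^t)$. By (4),
$$\mathrm{OT}(R^{t+1})=\mathrm{OT}(R^t)-\mathrm{OT}(\widetilde R^t)\le\tfrac12\mathrm{OT}(R^t).$$
Initially $\mathrm{OT}(R^0)\le2U$. Integrality of the transportation polytope makes each $\mathrm{OT}(R^t)$ a multiple of $1/S$. This value is therefore zero once $2^t>2US$. The algorithm stops at some $t\le\log_2(2U^2)+1$.

*Size of the numbers.* Given $(i,j)$, choose $j'$ and $i'$ with $\pi_{ij'}>0$ and $\pi_{i'j}>0$. Then
$$u_i+v_j=\widetilde R^t_{ij'}+\widetilde R^t_{i'j}-(u_{i'}+v_{j'})\ge-\widetilde R^t_{i'j'} .$$
Thus $\max R^{t+1}\le2\max R^t$. All entries stay at most $8U^3$, so Theorem 2 applies in every round.

*Correctness.* At termination, $0\le\langle R^t,\pi\rangle\le2\langle\widetilde R^t,\pi\rangle=0$. The accumulated potentials are feasible for $C$ and tight on the support of $\pi$. Both they and $\pi$ are optimal. Multiplying the cost of a round by $O(L)$ gives the stated bounds. ∎

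## Appendix C. Concentrating the Defects

Write $d(Q)$ for the sum of $d$ over a rectangle $Q$.

**Lemma 3.** *Let $Q$ be a rectangle of cells with last row $i_1$, and let $\delta>0$. There are a matrix $E$ and a set $F_Q$ of at most $2Hd(Q)/\delta$ cells such that:*

1. *$0\le E_{ij}\le H\delta$, and $E_{ij}=0$ for $i>i_1$;*
2. *$\gamma(E)=d\,\mathbf 1_Q$ outside $F_Q$.*

*An entry of $E$ costs at most $H$ rectangle sums. Listing $F_Q$ costs $\widetilde O(N+d(Q)/\delta)$ rectangle sums and operations.*

*Proof.* The matrix $\mathbf 1[i\le p]\,\mathbf 1[j>q]$ has margin $1$ at $(p,q)$ and margin $0$ elsewhere. Hence
$$G_{ij}=\sum_{(p,q)\in Q}d_{pq}\,\mathbf 1[i\le p]\,\mathbf 1[j>q]$$
satisfies $\gamma(G)=d\,\mathbf 1_Q$.

The binary expansion of $j-1$ partitions $\{1,\dots,j-1\}$ into at most $H$ integer intervals of the form
$$I=(k2^{r+1},\,k2^{r+1}+2^r],\qquad 0\le r<H.$$
Such an $I$ is used exactly when $k2^{r+1}+2^r\le j-1<(k+1)2^{r+1}$. The columns $j$ that use $I$ therefore form an interval $I^*$. There are $O(n)$ intervals $I$ in use, and each integer belongs to at most $H$ of them.

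Let $\sigma_I(i)$ be the sum of $d_{pq}$ over $(p,q)\in Q$ with $p\ge i$ and $q\in I$. This function is nonincreasing and vanishes for $i>i_1$. We have $G_{ij}=\sum_I\sigma_I(i)\,\mathbf 1[j\in I^*]$. Put
$$\widehat G_{ij}=\sum_I\delta\lfloor\sigma_I(i)/\delta\rfloor\,\mathbf 1[j\in I^*],\qquad E=G-\widehat G .$$
At most $H$ terms contribute to any entry, which proves the first property.

A product $f(i)h(j)$ has margin $-(f(i+1)-f(i))(h(j+1)-h(j))$. In the term of $\widehat G$ indexed by $I$, the first factor changes at most $\sigma_I(1)/\delta$ times and the second at most twice. Let $F_Q$ consist of the cells where some term has a nonzero margin. Since $\sum_I\sigma_I(1)\le Hd(Q)$, this set has the stated size, and the second property holds. Binary search locates the changes of each first factor. ∎

**Proof of Theorem 3.** By (5), $1/S\le\omega_{ij}\le1/2$, and each set $\Omega_k=\{(i,j):\omega_{ij}>2^{-k}\}$ is a possibly empty rectangle. The shells $\Omega_{k+1}\setminus\Omega_k$, for $1\le k\le\lfloor\log_2S\rfloor$, partition the cells.

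Split each shell according to the first of $A_i$, $1-A_i$, $B_j$, $1-B_j$ that is at most $2^{-k}$. Each part is a rectangle. We obtain $\nu=O(L)$ nonempty rectangles $Q$. Assign to each the number $\omega_Q=2^{-k}$ of its shell, so that $\omega_Q<2\omega_{ij}$ on $Q$. Compute
$$\mathcal B'=\tfrac12\sum_Q\omega_Q\,d(Q)\le\mathcal B .$$
If $\mathcal B'=0$, then $d=0$ and Theorem 1 applies directly. Otherwise put
$$\delta_Q=\frac{\mathcal B'}{\nu HT\omega_Q}.$$

For a rectangle of the first type, apply Lemma 3 with $\delta_Q$. The resulting matrix $E^Q$ is supported on rows of total mass $A_{i_1}\le\omega_Q$. Transposition preserves margins, and so does reversing both index orders. These symmetries reduce the other three types to the first. In every case, each coupling $\pi$ satisfies
$$0\le\langle E^Q,\pi\rangle\le H\delta_Q\omega_Q=\frac{\mathcal B'}{\nu T}.$$

Let $C'=C+\sum_QE^Q$. Outside $F'=F\cup\bigcup_QF_Q$, its margins equal $\gamma(C)+d\ge0$. So $F'$ is a sign separator for $C'$, and
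$$|F'|\le|F|+\sum_Q\frac{2Hd(Q)}{\delta_Q}=|F|+4\nu H^2T .$$
The entries of $C'$ have magnitude and common denominator at most $(NU)^{O(1)}$. Clear this denominator and use Theorem 1 to find an optimal plan $\pi$ for $C'$. If $\pi^*$ is optimal for $C$, then
$$\langle C,\pi\rangle\le\langle C',\pi\rangle\le\langle C',\pi^*\rangle\le\mathrm{OT}(C)+\mathcal B/T .\qquad∎$$

## Appendix D. Chains and Curves

**Proof of Theorem 4.** Suppose first that each support is partitioned into at most $w$ chains. List the points chain by chain, in increasing order. Let $F$ contain every cell whose two rows, or two columns, belong to different chains. Then $|F|\le wN$, and all other margins are nonnegative. Theorem 1 applies.

It remains to find the chains. Split an ordered set of $r$ points into halves, and recursively find a minimum chain partition of each. Together these partition the set into $k\le2w$ chains. List the points by these chains, and define an $r\times r$ matrix by $P_{xy}=0$ if $x\prec y$ and $P_{xy}=1$ otherwise.

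In each row, the zeros form a suffix of each chain. So $k$ binary searches determine the row, and it changes value at most $2k$ times. A margin vanishes unless one of its two rows changes value between its two columns. We can therefore list a sign separator for $P$ of size at most $4kr$.

With uniform marginals, Theorem 1 returns a minimum-cost permutation for $P$. Its zero entries form a maximum matching in the bipartite graph of $\prec$, because every matching extends to a permutation. A matching of size $t$ in this graph gives a partition into $r-t$ chains, and conversely [21]. We thus obtain a minimum chain partition. Summing over the $O(\log N)$ levels of recursion gives the stated bounds. ∎

**Proof of Corollary 2.** Assign each point to one curve, and list the points curve by curve in order of increasing parameter. Put into $F$ the at most $wN$ cells whose rows or columns straddle two curves.

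Within the block of a source curve $\xi$ and a target curve $\zeta$, write $x_i=\xi(s_i)$ and $y_j=\zeta(t_j)$. Define polynomials
$$P_i(t)=2\Delta x_i^\top M\zeta'(t),\qquad Q_j(s)=2\xi'(s)^\top M\Delta y_j .$$
By (2),
$$\gamma_{ij}=\int_{t_j}^{t_{j+1}}P_i(t)\,dt=\int_{s_i}^{s_{i+1}}Q_j(s)\,ds .$$
Add $(i,j)$ to $F$ if $P_i\not\equiv0$ has a root in $[t_j,t_{j+1}]$, or if $Q_j\not\equiv0$ has a root in $[s_i,s_{i+1}]$. Each nonzero polynomial has fewer than $k$ roots, and each root lies in at most two of these intervals. At most $2wkN$ cells are added. Sturm sequences and binary search locate them in the stated time.

A rectangle avoiding $F$ lies in one block. Suppose it contains a cell $(i,j)$ with positive margin, and let $(i',j')$ be any of its cells. The polynomial $P_i$ is nonzero and has no root over the columns of the rectangle, so $\gamma_{ij'}>0$. Then $Q_{j'}$ is nonzero and has no root over its rows, so $\gamma_{i'j'}>0$. Hence $F$ is a sign separator, and Theorem 1 applies. ∎

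## Appendix E. Encoding Flow by Five Chains

**Proof of Theorem 5.**

*Sparse transportation.* We begin with the standard removal of capacities. Replace each arc by a source whose supply is the capacity of the arc. Join this source to the tail at cost zero and to the head at the cost of the arc. Each original vertex becomes a sink. Its demand is its required net inflow plus the total capacity of its outgoing arcs.

Delete vertices of zero mass and add a constant to all costs. The result is a feasible bipartite transportation problem with $O(e)$ edges $\epsilon$. It has positive integer masses, total supply $S_0$, and integer costs $0\le c_\epsilon\le2U$.

*Orders.* Number the edges from zero in order of their sinks, using $h=O(\log e)$ bits with $h\ge1$. Let $\beta_t(\epsilon)$ be the $t$-th least significant bit. Let $<_0$ order the edges by source, breaking ties by number.

For $1\le t\le h$, let $<_t$ order the edges first by $\beta_t$ and then by $<_{t-1}$. The orders $<_{t-1}$ and $<_t$ agree on edges with the same bit $\beta_t$. The last order $<_h$ is the numerical one, so it sorts the edges by sink.

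*Wires.* Replace the edge $\epsilon=(p,q)$ by the path
$$p=x_{\epsilon,0},\ y_{\epsilon,1},\ x'_{\epsilon,1},\ z_{\epsilon,1},\ x_{\epsilon,1},\ y_{\epsilon,2},\ \dots,\ x'_{\epsilon,h},\ z_{\epsilon,h}=q .$$
Consecutive points of this path form a *link*. The points $x$ form a source list $X^1$, and the points $x'$ form a source list $X^2$. The point $y_{\epsilon,t}$ belongs to the target list $Y^{\beta_t(\epsilon)}$, and the points $z$ form the target list $Y^2$. Order each list first by $t$ and then by $<_t$. This is consistent with the shared endpoints, because $<_0$ sorts by source and $<_h$ sorts by sink.

The endpoints keep their masses, and every interior point receives mass $S_0$. We normalize the masses only at the end. In a plan supported on links, the path of $\epsilon$ carries the alternating amounts
$$f_\epsilon,\ S_0-f_\epsilon,\ f_\epsilon,\ \dots,\ f_\epsilon .$$
Such plans correspond exactly to feasible solutions $f$ of the sparse problem. Let $N=O(e\log e)$ be the number of points.

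*Labels.* Fix a pair of lists $(X^\alpha,Y^\beta)$. Its links do not cross. For $(X^1,Y^0)$ and $(X^1,Y^1)$, this follows from the agreement of $<_{t-1}$ and $<_t$ on equal bits. For the other four pairs, the two ends of each link have the same indices.

Each component of the link graph of this pair is an isolated point, a single link, or a star at an original source or sink. The leaves of a star are consecutive in their list. We can therefore number the components in an order consistent with both lists. This gives nondecreasing functions $\varphi_{\alpha\beta}$ on $X^\alpha$ and $\psi_{\alpha\beta}$ on $Y^\beta$, with values in $\{1,\dots,N\}$, such that
$$\varphi_{\alpha\beta}(x)=\psi_{\alpha\beta}(y)\iff(x,y)\text{ is a link}.$$

Put $\theta(x'_{\epsilon,h})=c_\epsilon$, and $\theta=0$ at all other source points. With $\Lambda=2US_0+1$, define for $x\in X^\alpha$ and $y\in Y^\beta$
$$c(x,y)=\Lambda\bigl(\varphi_{\alpha\beta}(x)-\psi_{\alpha\beta}(y)\bigr)^2+\theta(x)\,\mathbf 1[\beta=2].$$
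A plan supported on links costs $\sum_\epsilon c_\epsilon f_\epsilon<\Lambda$. An integral plan using any other pair costs at least $\Lambda$. The transportation polytope has integral vertices, so every optimal plan uses only links and solves the sparse problem.

*Coordinates.* Let $r(\cdot)$ denote the position of a point in its list, and put $\Gamma=\Lambda N^2+2U+1$. Assign vectors $\mathbf x,\mathbf y\in\mathbb Z^{11}$ to $x\in X^\alpha$ and $y\in Y^\beta$ as follows.

| Coordinates | $\mathbf x$ | $\mathbf y$ |
|---|---|---|
| six, indexed by $(\alpha',\beta')$ | $2\Lambda\varphi_{\alpha\beta'}(x)\,\mathbf 1[\alpha'=\alpha]$ | $\psi_{\alpha'\beta}(y)\,\mathbf 1[\beta'=\beta]$ |
| three, indexed by $\beta'$ | $\Gamma r(x)-\Lambda\varphi_{\alpha\beta'}(x)^2-\theta(x)\mathbf 1[\beta'=2]$ | $\mathbf 1[\beta'=\beta]$ |
| two, indexed by $\alpha'$ | $\mathbf 1[\alpha'=\alpha]$ | $\Gamma r(y)-\Lambda\psi_{\alpha'\beta}(y)^2$ |

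By the choice of $\Gamma$, every coordinate is nondecreasing along every list. The five lists are thus orthant chains. Moreover,
$$\langle\mathbf x,\mathbf y\rangle=-c(x,y)+\Gamma r(x)+\Gamma r(y).$$
Hence $\|\mathbf x-\mathbf y\|^2$ equals $2c(x,y)$ plus known row and column potentials. The two costs have the same optimal plans, and either optimal value determines the other.

The construction uses only sorting, prefix sums and integer arithmetic, in $O(\log e)$ stages. It runs in nearly linear time and in $\mathrm{NC}$. ∎

## Appendix F. Lower Bounds

**Proof of Theorem 6(i).** Let $s=|F|$. Suppose that on the zero matrix the algorithm reads a set $P$ of at most $s/2$ entries and returns $\pi$. For $z\in\mathbb Z^F$, put
$$G^z_{ij}=\sum_{(p,q)\in F}z_{pq}\,\mathbf 1[i\le p]\,\mathbf 1[j>q].$$
Its margins equal $z$ on $F$ and vanish elsewhere.

We use the pigeonhole argument of Siegel's lemma. There are $(s+1)^s$ vectors $z\in\{0,\dots,s\}^F$. Their matrices have at most $(s^2+1)^{s/2}<(s+1)^s$ different restrictions to $P$. Subtracting two with the same restriction gives $z\ne0$ such that $G^z$ vanishes on $P$ and $|G^z_{ij}|\le s^2$.

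The algorithm returns $\pi$ on both $G^z$ and $-G^z$. If it is correct on both, then $\langle G^z,\cdot\rangle$ is constant on $\Pi(a,b)$. But the product plan has positive entries. A small exchange of mass on the four entries of a cell with $z_{pq}\ne0$ is feasible and changes its cost. This is a contradiction. ∎

**Proof of Theorem 6(ii).** Put $k=\lceil2\sqrt T\rceil\ge4$. Divide the rows into $k$ consecutive nonempty groups, each of mass $1/k$, and do the same for the columns. Let $d=2$ on the $(k-1)^2$ cells where four blocks meet, and $d=0$ elsewhere. Then
$$0<\mathcal B\le(k-1)^2\le4T.$$
Every block-constant matrix with values in $\{0,-1\}$ satisfies $\gamma\ge-d$.

Run the algorithm on the zero matrix, and let $\pi$ be its output. The blocks form $k$ cyclic diagonals. On diagonal $r$, let $t_r$ be the number of blocks containing an evaluated entry, and let $\pi_r$ be the mass of $\pi$. Averaging gives an $r$ with
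$$\frac{t_r}{k}+\pi_r\le\frac{T}{k^2}+\frac1k\le\frac12 .$$
Let $C=-1$ on the unread blocks of this diagonal, and $C=0$ elsewhere. The algorithm again returns $\pi$, whose cost is at least $-\pi_r$. A plan supported on the diagonal costs $-(1-t_r/k)$. The regret is therefore at least $1/2\ge\mathcal B/(8T)$. ∎
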